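\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A short proof of the optimal loss bound\\for prediction with second-guessing experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk proved that in a binary $\eta$-mixable game the learner can stay within $(\ln K)/\eta$ of the best of $K$ experts, even when their advice depends continuously on his own prediction. This note derives the theorem directly from the definition of mixability and the connectedness of $[0,1]$. No supermartingale inequality, minimax theorem, or substitution function is needed, and infinite losses require no separate treatment. The same idea shows that, for continuous monotone loss functions, every continuous loss bound attainable against ordinary experts is attainable against continuous second-guessers.
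\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two techniques give optimal loss bounds for prediction with expert advice in mixable games. One is exponential weighting \cite{LW}, in the form of the Aggregating Algorithm (AA) \cite{V90}. The other is defensive forecasting \cite{VTS}, which goes back to Levin's neutral measures \cite{Levin,Gacs}. For background, see \cite{CBL}.

This note is about binary outcomes and \emph{second-guessing} experts, whose advice is a continuous function of the prediction that the learner is about to make. The main result of Vovk's paper \cite{V07} (its Theorem~3) says that in a standard $\eta$-mixable game the learner can ensure
\begin{equation}\label{eq:bound}
  L_N \le L_N^k + \frac{\ln K}{\eta}
  \qquad\text{for all $N\ge1$ and $k\in\{1,\ldots,K\}$},
\end{equation}
where $L_N$ and $L_N^k$ are the total losses of the learner and of the $k$th expert after $N$ steps. For the largest admissible $\eta$ the constant is optimal already for ordinary experts, by a theorem of Watkins (\cite{V99}, Theorem~8).

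The proofs of (\ref{eq:bound}) known to me take one of two routes. The first goes through the supermartingale inequality
\begin{equation}\label{eq:super}
  (1-p)\,e^{\eta(\lambda(0,p)-\lambda(0,g))}
  + p\,e^{\eta(\lambda(1,p)-\lambda(1,g))} \le 1
\end{equation}
for the loss function $\lambda$. Vovk \cite{V07} obtains it from a tangency argument and then applies Ky Fan's minimax theorem. Chernov and Vovk \cite{CV} use the intermediate value theorem instead of Ky Fan's, and justify the tangency by a separate perturbation argument (their Lemma~2). Perdomo and Recht \cite{PR} give a tutorial account of this route. The second route, due to Chernov, Kalnishkan, Zhdanov, and Vovk \cite{CKZV}, is to construct a continuous substitution function for the AA and then apply a fixed-point theorem.

We need neither (\ref{eq:super}) nor a substitution function. The definition of mixability already says that no mixture of the experts' advice beats a prediction $p$ on both outcomes. So every $p$ is good for at least one outcome, and by connectedness some $p$ is good for both. This is Lemma~\ref{lem:safe} in \S\ref{sec:safe}, from which Vovk's theorem follows in a few lines in \S\ref{sec:mixable}. Section~\ref{sec:monotone}, which is not part of that proof, carries the idea beyond mixable games. An appendix checks that the standard form of a game, which the statement of the theorem presupposes, is well defined.

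Two ingredients are borrowed. The exponential weights are those of the AA. Intersecting closed sets, one for each outcome, is the device used to prove Levin's lemma (see \cite{Gacs}, \S5, and \cite{V07b}, Theorem~1), where the sets form a cover because of a supermartingale inequality. The contribution of this note is to get the cover without that inequality.

\section{Safe predictions}
\label{sec:safe}

Fix a loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty]$. We use the perfect-information protocol of \cite{V07}.

\bigskip

\noindent
\textsc{Prediction with second-guessing experts}\nopagebreak
\begin{tabbing}
  \qquad\=\kill
  FOR $n=1,2,\dots$:\\
  \> The experts choose continuous functions $\gamma_n^1,\ldots,\gamma_n^K:[0,1]\to[0,1]$.\\
  \> Learner chooses $p_n\in[0,1]$.\\
  \> Reality chooses $\omega_n\in\{0,1\}$.\\
  END FOR.
\end{tabbing}

\noindent
The total losses are
\[
  L_N:=\sum_{n=1}^N\lambda(\omega_n,p_n),
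  \qquad
  L_N^k:=\sum_{n=1}^N\lambda\bigl(\omega_n,\gamma_n^k(p_n)\bigr).
\]
The following lemma handles one step. It will be applied to $u_\omega(p)=e^{-\eta\lambda(\omega,p)}$.

\begin{lemma}\label{lem:safe}
  Let $u_0,u_1:[0,1]\to\mathbb{R}$ be continuous functions such that
  \begin{itemize}
  \item[\rm(a)] $u_0$ attains its maximum at $0$, and $u_1$ at $1$;
  \item[\rm(b)] for each $p\in(0,1)$ there are $c_0,c_1>0$ such that $c_0u_0+c_1u_1$ attains its maximum at $p$.
  \end{itemize}
  Then for all $w_1,\ldots,w_K\ge0$ and all continuous $\gamma^1,\ldots,\gamma^K:[0,1]\to[0,1]$ there is $p\in[0,1]$ such that, for both $\omega=0$ and $\omega=1$,
  \[
    D_\omega(p):=\sum_{k=1}^K w_k\Bigl(u_\omega(p)-u_\omega\bigl(\gamma^k(p)\bigr)\Bigr)\ge0.
  \]
\end{lemma}

\begin{proof}
  The sets $F_\omega:=\{p\mid D_\omega(p)\ge0\}$ are closed. By (a), $0\in F_0$ and $1\in F_1$. For $p\in(0,1)$, (b) gives $c_0D_0(p)+c_1D_1(p)\ge0$, so $p\in F_0\cup F_1$. Two non-empty closed sets that cover $[0,1]$ must intersect.
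\end{proof}

We call the points of $F_0\cap F_1$ \emph{safe} predictions.

\section{Competing with continuous second-guessers: perfectly mixable loss functions}
\label{sec:mixable}

First we recall the definitions of \cite{V07}, \S5. Take a non-empty decision space $\Gamma$ and a real-valued loss function on $\{0,1\}\times\Gamma$ that is bounded below; after adding a constant it is non-negative. The \emph{superprediction set} $\Sigma\subseteq[0,\infty)^2$ consists of the points $(x,y)$ such that some decision loses at most $x$ on outcome $0$ and at most $y$ on outcome $1$. It is assumed to be closed.

The game is \emph{$\eta$-mixable} if every boundary point of $\Sigma$ lies on a curve $e^{-\eta(x+\alpha)}+e^{-\eta(y+\beta)}=1$ that has $\Sigma$ to its Northeast. Writing $c_0=e^{-\eta\alpha}$ and $c_1=e^{-\eta\beta}$, this says that for every boundary point there are $c_0,c_1>0$ such that
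\begin{equation}\label{eq:mixable}
  c_0e^{-\eta x}+c_1e^{-\eta y}\le1
  \quad\text{on $\Sigma$, with equality at that point.}
\end{equation}

In the \emph{standard} form of the game the decisions are $p\in[0,1]$, and the pair $(\lambda(0,p),\lambda(1,p))$ is the point of $\Sigma$ that minimizes $(1-p)x+py$; it depends continuously on $p$. At $p=0$ and $p=1$ we allow it to be a limit in $[0,\infty]^2$, so that log loss is included. Thus $\lambda(0,0)=\inf_\Sigma x$ and $\lambda(1,1)=\inf_\Sigma y$. We set $e^{-\infty}:=0$.

\begin{theorem}[Vovk]\label{thm:main}
  Let $\eta>0$. In every standard $\eta$-mixable game, Learner has a strategy that ensures (\ref{eq:bound}) against $K$ continuous second-guessing experts.
\end{theorem}

\begin{proof}
  The continuous functions $u_\omega(p):=e^{-\eta\lambda(\omega,p)}$ satisfy (a), because $\lambda(\omega,\omega)$ is the least loss on outcome $\omega$. They satisfy (b) by (\ref{eq:mixable}), because a minimizer of $(1-p)x+py$ is a boundary point of $\Sigma$.

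  Put $W_n:=\sum_{k}e^{-\eta L_n^k}$, so that $W_0=K$. At step $n$, Learner applies Lemma~\ref{lem:safe} with $w_k:=e^{-\eta L_{n-1}^k}$ and $\gamma^k:=\gamma_n^k$, and plays a safe prediction $p_n$ (say, the smallest). The inequality $D_{\omega_n}(p_n)\ge0$ reads
  \begin{equation}\label{eq:step}
    W_n\le e^{-\eta\lambda(\omega_n,p_n)}\,W_{n-1}.
  \end{equation}
  Hence $e^{-\eta L_N^k}\le W_N\le Ke^{-\eta L_N}$, which is (\ref{eq:bound}).
\end{proof}

When the losses are finite, (\ref{eq:step}) says that $\sum_k e^{\eta(L_n-L_n^k)}$ does not increase. So the safe predictions are exactly those that defensive forecasting may output in \cite{V07}, and the proof covers that algorithm.

Inequality (\ref{eq:super}) is condition (b) with the particular coefficients $c_0=(1-p)/u_0(p)$ and $c_1=p/u_1(p)$. The geometric work in \cite{V07,CV} goes into showing that these coefficients are valid, whereas Lemma~\ref{lem:safe} accepts whichever ones the definition supplies. It also avoids the ratios $u_\omega(g)/u_\omega(p)$, which for log loss cannot be made continuous where both terms vanish. (The particular coefficients do matter when several loss functions are used at once, as in \cite{CV}. That problem is not treated here.)

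The bounds for log and quadratic loss (\cite{V07}, Theorems 2 and~1) follow by the same proof, since (a) is obvious for both and (b) can be checked directly. For log loss with $\eta=1$ we have $u_0+u_1\equiv1$. For $\lambda(\omega,p)=(p-\omega)^2$ with $\eta=2$, the derivative of $u_0+cu_1$ at $g\in(0,1)$ has the sign of $c-r(g)$, where
\[
  r(g):=\frac{g}{1-g}\,e^{2-4g},
  \qquad
  (\ln r)'(g)=\frac{1}{g(1-g)}-4\ge0.
\]
Taking $c:=r(p)$ puts the maximum at $p$.

\section{Competing with continuous second-guessers: monotone loss functions}
\label{sec:monotone}

The covering argument does not depend on exponential weights. Call a loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty]$ \emph{monotone} if $\lambda(0,p)$ is non-decreasing and $\lambda(1,p)$ is non-increasing in $p$. Standard mixable games are monotone (see the appendix), and so is the absolute loss $|p-\omega|$, which is not mixable. An expert is \emph{ordinary} if all his functions $\gamma_n^k$ are constant.

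\begin{theorem}\label{thm:transfer}
  Let $\lambda$ be continuous and monotone, and let $\Phi_N:[0,\infty]^K\to[0,\infty]$, $N\ge1$, be continuous. If Learner can ensure
  \begin{equation}\label{eq:Phi}
    L_N\le\Phi_N(L_N^1,\ldots,L_N^K)\qquad\text{for all $N\ge1$}
  \end{equation}
  against ordinary experts, then he can ensure it against continuous second-guessing experts.
\end{theorem}

\begin{proof}
  Call $(L_n,L_n^1,\ldots,L_n^K)\in[0,\infty]^{K+1}$ the position after step $n$. A step with outcome $\omega$, prediction $p$, and advice $g\in[0,1]^K$ adds to it the vector
  \[
    \Delta(\omega,p,g):=\bigl(\lambda(\omega,p),\lambda(\omega,g^1),\ldots,\lambda(\omega,g^K)\bigr).
  \]
  Fix a strategy ensuring (\ref{eq:Phi}) against ordinary experts. Let $R_n\subseteq[0,\infty]^{K+1}$ consist of the positions it can reach after step $n$, together with the points obtained from them by lowering the first coordinate. Let $V_n$ be the closure of $R_n$. Lowering the first coordinate does not lead out of $V_n$, and all points of $V_N$ satisfy the $N$th inequality in (\ref{eq:Phi}). Moreover,
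  \begin{equation}\label{eq:reply}
    \forall v\in V_{n-1}\;\forall g\in[0,1]^K\;\exists q\in[0,1]\;\forall\omega:
    \quad v+\Delta(\omega,q,g)\in V_n.
  \end{equation}
  Indeed, for $v\in R_{n-1}$ let $q$ be the strategy's reply to $g$ after a history that gave rise to $v$. For a limit of points of $R_{n-1}$, take a limit point of the corresponding replies.

  It suffices to keep the position in $V_n$ against second-guessers. It starts in $V_0$. Given a position $v\in V_{n-1}$ and advice $\gamma=(\gamma_n^1,\ldots,\gamma_n^K)$, consider the closed sets
  \[
    F_\omega:=\bigl\{p\mid v+\Delta(\omega,p,\gamma(p))\in V_n\bigr\}.
  \]
  For any $p\in[0,1]$, take $q$ from (\ref{eq:reply}) with $g:=\gamma(p)$. By monotonicity, $p\le q$ implies $p\in F_0$, and $p\ge q$ implies $p\in F_1$. Thus $0\in F_0$, $1\in F_1$, and $F_0\cup F_1=[0,1]$. So $F_0\cap F_1$ is non-empty, and Learner plays its smallest point.
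\end{proof}

For earlier ways of competing with transformations of the learner's own decisions, based on fixed points, see \cite{SL,GGM,CKZV}. In Theorem~\ref{thm:transfer} the given strategy need not be continuous in the advice, and its bound is preserved exactly.

\appendix
\section*{Appendix: the standard form}

In \cite{V07} the existence and continuity of the standard form are stated without proof as part of the setting. For completeness we verify them, including the endpoints.

\begin{lemma}
  Let $\Sigma\subseteq[0,\infty)^2$ be the closed superprediction set of an $\eta$-mixable game. For $p\in(0,1)$ the function $\ell_p(x,y):=(1-p)x+py$ has a unique minimizer $z_p=(a_p,b_p)$ on $\Sigma$. The map $p\mapsto z_p$ extends to a continuous map $[0,1]\to[0,\infty]^2$ with $a_p$ non-decreasing, $b_p$ non-increasing, $a_0=\inf_\Sigma x$, and $b_1=\inf_\Sigma y$.
\end{lemma}

\begin{proof}
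  Choose $M$ with $(M,M)\in\Sigma$. The set $\{z\in\Sigma\mid\ell_p(z)\le M\}$ is non-empty and compact, so a minimizer exists.

  Suppose $m$ is the midpoint of two distinct minimizers, and let $t$ be the least real number with $m+(t,t)\in\Sigma$. Since $\ell_p(m+(t,t))=\min_\Sigma\ell_p+t$, we have $t\ge0$. Let $h$ be the left-hand side of (\ref{eq:mixable}) for the boundary point $m+(t,t)$. Then $h(m)=e^{\eta t}\ge1$. But $h$ is strictly convex and at most $1$ at both minimizers, so $h(m)<1$. This contradiction proves uniqueness.

  As $q\to p\in(0,1)$, the points $z_q$ stay bounded because $\ell_q(z_q)\le M$, and each of their limit points minimizes $\ell_p$ on $\Sigma$. Hence $z_q\to z_p$.

  For $0<p<q<1$ we have $\ell_p(z_q-z_p)\ge0\ge\ell_q(z_q-z_p)$. Eliminating either coordinate gives $a_q\ge a_p$ and $b_q\le b_p$, so the limits $z_0$ and $z_1$ exist. Finally, for $(x,y)\in\Sigma$, letting $p\to0$ in $(1-p)a_p\le(1-p)x+py$ gives $a_0\le x$. Therefore $a_0=\inf_\Sigma x$, and symmetrically $b_1=\inf_\Sigma y$.
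\end{proof}

\end{document}
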